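\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\be}{\mathbf e}

\begin{document}

\title{On the limits of relative universality and the cost of $\epsilon$-measurability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hilbert space that is dense in $L_2$ contains many functions that are $\epsilon$-measurable with respect to any given $\sigma$-field. Li, Jones and Artemiou used this fact in nonlinear sufficient dimension reduction, and asked whether it remains true with exact measurability. We show that it does not, and determine when smoothness of the $\sigma$-field and a good choice of the space can restore it. The predictor is assumed to have a density on $[0,1]^p$ that is bounded above and away from zero. A single integrable kernel can serve all $\sigma$-fields generated by $C^\alpha$ functions if and only if $\alpha>p/2$. For $\alpha\le p/2$, every dense reproducing kernel Hilbert space with an integrable kernel misses all nonconstant measurable transformations of some nonconstant $C^\alpha$ function. For $p\ge2$ and $\alpha\ge1$, we characterize the eigenvalue sequences of compact covariance operators that are compatible with exact measurability for all such $\sigma$-fields. For $p\ge2$ and non-integer $\alpha>1$, we also give matching upper and lower bounds on the norm that $\epsilon$-measurability requires. These results come from a lower bound of Kolmogorov width type that holds simultaneously for all functions measurable with respect to one random $\sigma$-field.
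\end{abstract}

\section{Introduction}

Nonlinear sufficient dimension reduction looks for the smallest $\sigma$-field $\cG\subseteq\sigma(X)$ given which a response $Y$ is independent of a predictor $X$. Kernel methods represent $\cG$ by the central class, which consists of the $\cG$-measurable members of a Hilbert space $\cH$ chosen in advance \citep{lee2013,li2018}. For this to work, $\cH$ must have enough such members. \citet[Section 13.4]{li2018} asserted that if $\cH$ is dense in $L_2(P_X)$ modulo constants, then its $\cG$-measurable members are dense in the $\cG$-measurable part of $L_2(P_X)$, again modulo constants. \citet{lja2025} found a gap in the proof. They named the asserted property strong relative universality, proved a weaker version in which measurability is relaxed to $\epsilon$-measurability, and left the original assertion open.

Taken literally, the assertion has an easy counterexample, which we recall in Section \ref{sec:ru}. That example uses a discontinuous index and a space of continuous functions. It leaves open whether one could take $\epsilon=0$ by choosing a better kernel, or by considering only $\sigma$-fields generated by smooth functions. In this paper we answer this question for a predictor on $[0,1]^p$ whose density is bounded above and away from zero. One integrable kernel can handle all $\sigma$-fields generated by $C^\alpha$ functions exactly when $\alpha>p/2$. Otherwise every kernel fails completely: there is a regression $Y=f(X)+Z$, with nonconstant $f\in C^\alpha$ and normal error $Z$, whose central class contains only constants. For $p\ge2$ we obtain this from a necessary and sufficient condition on the eigenvalues of the covariance operator, valid for $\alpha\ge1$. For $p\geq2$ and non-integer $\alpha>1$ we also find the best possible worst-case growth, as $\epsilon\to0$, of the norm of an $\epsilon$-measurable function of unit variance.

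The closest earlier results concern the inclusion of a function class in a reproducing kernel Hilbert space (RKHS). \citet{steinwart2024} showed that no RKHS contains all continuous functions on an uncountable compact metric space. \citet{ss2024} showed that a H\"older class on the cube lies in an RKHS with a bounded kernel when $\alpha>p/2$, and does not when $\alpha<p/2$. Such results, like the classical bounds on Kolmogorov widths \citep{pinkus1985}, produce a function $f$ that is outside $\cH$ or is poorly approximated. They say nothing about $\sigma\{f(X)\}$, because $\cH$ may still contain $\phi\circ f$ for many $\phi$. For example, $|x_1-1/2|^{1/2}$ generates the same $\sigma$-field as a quadratic polynomial. Our task is to exclude all $\phi$ at once, where $\phi$ is merely measurable and may depend on $f$. Two of our tools are borrowed. The counting of sign patterns to bound approximation errors from below goes back to \citet{warren1968}; see also \citet{mr1999}. The passage from a weak-type inequality to a single exceptional set is the factorization method of \citet{nikishin1970} and \citet{maurey1974}.

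Section \ref{sec:ru} reviews relative universality and defines the cost of $\epsilon$-measurability. In Section \ref{sec:random} we construct a random smooth $\sigma$-field and prove the basic lower bound. In Section \ref{sec:limits} we derive the sharp results and their consequences for the regression operator. Section \ref{sec:conclusion} contains a summary.

\section{Relative universality}\label{sec:ru}

\subsection{The two definitions}

The following assumption is in force throughout.

\begin{assumption}\label{as:density}
$X$ takes values in $[0,1]^p$ and has a Lebesgue density that lies between two positive constants.
\end{assumption}

Functions and $\sigma$-fields are identified modulo null sets, and we write $\var(g)$ for $\var[g(X)]$. Let $\cH\subseteq L_2(P_X)$ be a Hilbert space with $\|g\|_{L_2(P_X)}\le C\|g\|_\cH$. Its covariance operator is defined by $\langle g,\Sigma_{XX}g'\rangle_\cH=\cov[g(X),g'(X)]$. We call $\cH$ \emph{admissible} if it is dense in $L_2(P_X)$ modulo constants and $\Sigma_{XX}$ is compact. These are the conditions that \citet{lja2025} place on $\cH$ in their unbiasedness theorem. We denote the positive eigenvalues of $\Sigma_{XX}$ by $\lambda_1\ge\lambda_2\ge\cdots$ and call them the \emph{spectrum} of $\cH$. A measurable kernel $\kappa$ is \emph{integrable} if $E\kappa(X,X)<\infty$. For its RKHS, $\Sigma_{XX}$ has finite trace.

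For $\cG\subseteq\sigma(X)$, let $\cH_\cG$ and $L_2(P_X)_\cG$ consist of those members $g$ of the two spaces for which $g(X)$ is $\cG$-measurable. Let
\[
\cH_\cG(\epsilon)=\{g\in\cH: E(\var[g(X)|\cG])<\epsilon\}
\]
be the set of $\epsilon$-measurable members of $\cH$.

\begin{definition}[\citealp{lja2025}]
$\cH$ is relatively universal with respect to $\cG$ if, for all $\epsilon>0$, every member of $L_2(P_X)_\cG$ can be approximated modulo constants by members of $\cH_\cG(\epsilon)$. It is strongly relatively universal if the same is true with $\cH_\cG$ in place of $\cH_\cG(\epsilon)$.
\end{definition}

By Theorem 1 of \citet{lja2025}, an admissible space is relatively universal with respect to every $\cG$. The strong version can fail for an elementary reason. If $\cH$ consists of continuous functions and $\cG$ is generated by the event $\{X_1>1/2\}$, then a member of $\cH_\cG$ is continuous and takes at most two values, so it is constant.

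\subsection{Smooth $\sigma$-fields and the cost of $\epsilon$-measurability}

For integer $\alpha$, let $C^\alpha$ be the space of $\alpha$ times continuously differentiable functions on $[0,1]^p$. For non-integer $\alpha>0$, let it be the usual H\"older space.

\begin{definition}
A $C^\alpha$ $\sigma$-field is one of the form $\sigma\{f(X):f\in\mathcal A\}$ with $\mathcal A\subseteq C^\alpha$. The cost of $\epsilon$-measurability in $\cH$ with respect to $\cG$ is
\[
N_\cG(\epsilon)=\inf\{\|g\|_\cH^2: g\in\cH_\cG(\epsilon),\ \var(g)=1\}.
\]
\end{definition}

Relative universality makes this cost finite whenever $\cG$ is nontrivial. If $\cH_\cG$ has a nonconstant member, then the cost stays bounded as $\epsilon\to0$.

\begin{proposition}\label{prop:contain}
If $C^\alpha\subseteq\cH$, then $\cH$ is strongly relatively universal with respect to every $C^\alpha$ $\sigma$-field.
\end{proposition}

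\begin{proof}
Polynomials in finitely many members of $\mathcal A$ belong to $C^\alpha$, and hence to $\cH_\cG$. The square-integrable functions of finitely many members of $\mathcal A$ are dense in $L_2(P_X)_\cG$. Since the members of $\mathcal A$ are bounded, the Weierstrass theorem shows that the polynomials are dense as well.
\end{proof}

We next express the norm of an admissible space through approximation errors. Center the eigenfunctions of $\Sigma_{XX}$ and scale them to unit variance. This gives functions $e_1,e_2,\ldots$ which, together with $e_0=1$, form an orthonormal basis of $L_2(P_X)$. If $g=\sum_{n\ge0}c_ne_n$ belongs to $\cH$, Bessel's inequality in $\cH$ gives
\begin{equation}\label{eq:bessel}
\|g\|_\cH^2\ge\sum_{n\ge1}c_n^2/\lambda_n.
\end{equation}
For $j\ge0$ and $g\in L_2(P_X)$, put $V_j=\mathrm{span}\{e_n:1\le n<2^{jp}\}$ and
\begin{equation}\label{eq:tail}
\mu_j=\lambda_{2^{jp}},\qquad T_j(g)=\sum_{n\ge2^{jp}}c_n^2=\min_{v\in V_j}\var(g-v).
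\end{equation}
Thus we need a $\sigma$-field all of whose nonconstant measurable functions stay away from $V_j$.

\section{A random smooth $\sigma$-field}\label{sec:random}

In this section $p\ge2$ and $d=p-1$. We write $x=(y,z)$ with $z\in[0,1]$, and identify $y\in[0,1)^d$ with a point of the torus $\T^d=\R^d/\Z^d$. Distances are taken in the maximum norm $|\cdot|_\infty$. We use $|B|$ for the Lebesgue measure of $B$, $\|\cdot\|_r$ for the norm of $L_r(\T^d)$, and $\be_1,\ldots,\be_d$ for the coordinate vectors. The symbols $\PP$ and $\EE$ refer to the randomness in the construction, whereas $E$ and $\var$ continue to refer to $X$.

\subsection{Construction}

Fix positive numbers $\eta_0,\eta_1,\ldots$ and an integer $q$ such that
\begin{equation}\label{eq:amplitude}
\sum_j2^j\eta_j<\infty,\qquad \eta_j/\eta_{j+1}\in\{1,\ldots,q\}\quad\text{for all }j.
\end{equation}
Put $\gamma=1/p^2$, and choose an integer $M$ with $2^{(M-1)\gamma}\ge2q$. Choose disjoint closed dyadic intervals $I_0$ and $I_{ab}$, for $1\le a\le d$ and $1\le b\le M$, in $[0,1]$, all of the same length $\ell$. Let $\chi_0$ and $\chi_{ab}$ be smooth functions, each equal to $1$ on its own interval and to $0$ on the other intervals.

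For a level $j$, put $h=2^{-j}$ and tile $\T^d\times\R$ by the cubes
\[
h\big(k+(l/p)\mathbf 1+[0,1)^d\big)\times h\big(l+[0,1)\big),\qquad k\in\Z^d,\ l\in\Z,
\]
where $\mathbf 1=(1,\ldots,1)$. The cubes with a given $l$ form a \emph{layer}. Consecutive layers are displaced by $h/p$ in every $y$-coordinate. Let $\mathcal Q_{abj}$ be the set of level $j$ cubes contained in $\T^d\times I_{ab}$. Fix a smooth function $\beta$ that is compactly supported in $(0,1)^p$ and equals $1$ on $[1/(4p),1-1/(4p)]^p$. Let $\beta_Q$ be its translated and rescaled copy on the cube $Q$.

Let the $\xi_Q$ be uniform on $\{0,1\}$, and let $\theta$ and the $\tau_{ab}$ be uniform on $[0,1]^d$, all independent. Define
\begin{align}
u_j&=\eta_j\sum_{a,b}\ \sum_{Q\in\mathcal Q_{abj}}\xi_Q\,\beta_Q\,\be_a,\qquad u=\sum_{j\ge j_0}u_j,\notag\\
F(y,z)&=y+\chi_0(z)\,z\theta+\sum_{a,b}\chi_{ab}(z)\,\tau_{ab}+u(y,z)\pmod{\Z^d}.\label{eq:F}
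\end{align}
The derivatives of $u_j$ of order $k$ are bounded by $C_k2^{jk}\eta_j$. So by \eqref{eq:amplitude} we can take the nonrandom integer $j_0$ so large that the Lipschitz constants of the $u_j$, $j\ge j_0$, always add up to at most $1/(8p^2)$. Enlarging $j_0$, we also arrange that, for all $j\ge j_0$,
\begin{equation}\label{eq:j0}
\eta_j\le2^{-j},\qquad m_j:=\lfloor2^j\ell/p\rfloor\ge500,\qquad2^{jd+1}\le e^{m_j/32}.
\end{equation}

Our $\sigma$-field is $\cG_F=\sigma\{F(X)\}$. At each height $z$, at most one component of $u$ is nonzero. Hence $y\mapsto F(y,z)$ is a $C^1$ diffeomorphism of $\T^d$ with Jacobian in $[1/2,3/2]$. It follows that $F(X)$ has a density between two nonrandom positive constants, and that
\[
L_2(P_X)_{\cG_F}=\{\phi\circ F:\phi\in L_2(\T^d)\}.
\]
In particular $\cG_F$ is large: it discards only one of the $p$ dimensions.

Since $\cG_F$ is generated by the functions $\cos2\pi F_a$ and $\sin2\pi F_a$, it is a $C^\alpha$ $\sigma$-field whenever $u$ is of class $C^\alpha$. For integer $\alpha$, this holds if $\sum_j2^{\alpha j}\eta_j<\infty$. For non-integer $\alpha$, it holds if $\eta_j\le2^{-\alpha j}$, as one sees by splitting the series for an increment of a derivative of order $\lfloor\alpha\rfloor$ at the level where $2^{-j}$ is comparable to $|x-x'|_\infty$.

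In the rest of this section, constants may depend on $p$, the density bounds and the nonrandom choices above. They never depend on a level or a subspace.

\subsection{The estimate at one level}

The first lemma replaces an exceptional set that depends on a function by one that works for all functions. It is a version of the Nikishin--Maurey argument.

\begin{lemma}\label{lem:factor}
Let $\mathcal L$ be a real vector space and $\mathcal K$ a separable Hilbert space. Let $U:\mathcal L\to L_2(\T^d)$ and $S:\mathcal L\to L_2(\T^d;\mathcal K)$ be linear maps such that
\[
\big|\{t:|Ux(t)|>\|Sx(t)\|_{\mathcal K}\}\big|\le\omega\quad\text{for all }x\in\mathcal L.
\]
Then there is a set $B\subseteq\T^d$ with $|B|\le6\omega$ such that $\int_{B^c}|Ux|^2\le32\int\|Sx\|_{\mathcal K}^2$ for all $x\in\mathcal L$.
\end{lemma}

\begin{proof}
Take $x_1,\ldots,x_k\in\mathcal L$, and define $A,D\ge0$ by $A^2=\sum_i|Ux_i|^2$ and $D^2=\sum_i\|Sx_i\|_{\mathcal K}^2$. Let $x$ be a linear combination of the $x_i$ with independent standard normal coefficients. Suppose $A(t)>4D(t)$. Then $|Ux(t)|\ge A(t)/2$ with probability greater than $0.6$, while $\|Sx(t)\|_{\mathcal K}\ge A(t)/2$ with probability less than $1/4$. So $|Ux(t)|>\|Sx(t)\|_{\mathcal K}$ with probability greater than $1/3$. By Fubini's theorem, $|\{A>4D\}|\le3\omega$.

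The set $\mathcal W=\{w\in L_\infty(\T^d):0\le w\le1,\ \int(1-w)\le3\omega\}$ is convex and weak$^*$ compact. As the family $x_1,\ldots,x_k$ varies, the functions $\Phi(w)=\int wA^2-16\int D^2$ form a convex cone of continuous affine functions on $\mathcal W$. Each is nonpositive somewhere, namely at the indicator of $\{A\le4D\}$.

Any finitely many of them, say $\Phi_1,\ldots,\Phi_N$, are nonpositive at a common point. Otherwise the compact convex set $(\Phi_1,\ldots,\Phi_N)(\mathcal W)$ could be strictly separated from $(-\infty,0]^N$, and a nonnegative combination of the $\Phi_i$ would be positive on all of $\mathcal W$. By compactness, one $w\in\mathcal W$ makes every $\Phi$ nonpositive. Take $B=\{w<1/2\}$.
\end{proof}

The next lemma says that a subspace cannot follow the random bumps of level $j$, except along a small set of level curves. Write $\Delta_{aj}\phi(t)=\phi(t+\eta_j\be_a)-\phi(t)$.

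\begin{lemma}\label{lem:level}
Fix $a$, $b$, $j\ge j_0$ and $n\ge1$, and let $W\subseteq L_2(\T^d\times I_{ab})$ have dimension at most $n$. There is a random variable $K$, depending only on the $\xi_Q$, with $\EE K\le Cn2^{-jp}$ and with the following property. For each value of the $\xi_Q$, there is a set $B\subseteq\T^d$ with $|B|\le K$ such that
\begin{equation}\label{eq:level}
\int_{B^c}|\Delta_{aj}\phi|^2\le C\int_{\T^d\times I_{ab}}\big|\phi(y+u(y,z))-v(y,z)\big|^2\,dy\,dz
\end{equation}
for all $\phi\in L_2(\T^d)$ and $v\in W$.
\end{lemma}

\begin{proof}
We use Borel representatives for $\phi$ and for a basis of $W$, and condition on the $\xi_Q$ of all levels other than $j$. Put $h=2^{-j}$ and $m=m_j$.

\emph{Sample points.} For $t\in\T^d$, let $y(t,z)$ be the solution of $y+(u-u_j)(y,z)=t$. It does not depend on the bits of level $j$. The Lipschitz bound gives
\begin{equation}\label{eq:curves}
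|y(t,z)-y(t,z')|_\infty\le\frac{|z-z'|}{4p^2},\qquad |y(t,z)-y(t',z)|_\infty\ge\frac23|t-t'|_\infty.
\end{equation}
Form $m$ disjoint groups of $p$ consecutive layers in $\T^d\times I_{ab}$, and let $z_i$ be the bottom height of the $i$th group. The $p$ grids $h(\Z+l/p)$ belonging to a group are at mutual distance at least $h/p$. So each of the $p-1$ coordinates of $y(t,z_i)$ is at distance less than $h/(2p)$ from at most one of them. Hence the group has a layer $l$ whose grid is at distance at least $h/(2p)$ from all these coordinates. Choose the lowest such layer, and put
\[
x_i(t,s)=\big(y(t,(l+s)h),\,(l+s)h\big),\qquad1/4\le s\le3/4.
\]
By \eqref{eq:curves}, the curve $y(t,\cdot)$ moves by at most $h/(4p)$ within a group. Thus $x_i(t,s)$ lies in a cube $Q_i(t)$ that does not depend on $s$, and the bump of that cube equals $1$ there. At this point $y+u=t+\xi_{Q_i(t)}\eta_j\be_a$.

For given $\phi$ and $v$, put $\psi=\Delta_{aj}\phi$ and
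\begin{gather*}
R_i(t,s)=\phi(t+\xi_{Q_i(t)}\eta_j\be_a)-v(x_i(t,s)),\\
D(t,s)^2=\frac1m\sum_{i=1}^mR_i(t,s)^2,\qquad\bar D(t)^2=2\int_{1/4}^{3/4}D(t,s)^2\,ds.
\end{gather*}
Since $mh\ge\ell/(2p)$ and the change of variables from $t$ to $y(t,z)$ has Jacobian bounded above and below, $\int\bar D^2$ is at most a constant times the integral on the right of \eqref{eq:level}.

\emph{Counting.} Say that $v$ \emph{reads} $(t,s)$ if, for some $c\in\R$, the binary vector $(1\{v(x_i(t,s))>c\})_{i\le m}$ or its complement agrees with $(\xi_{Q_i(t)})_{i\le m}$ in at least $3m/4$ places. If $|\psi(t)|>4D(t,s)$, then fewer than $m/4$ of the residuals satisfy $|R_i(t,s)|\ge|\psi(t)|/2$. In that case $v$ reads $(t,s)$, with $c$ the midpoint of $\phi(t)$ and $\phi(t+\eta_j\be_a)$.

Fix $s$ and a coset $\mathcal T$ of $2h\Z^d$ in $\T^d$. It has $(2h)^{-d}$ points. By \eqref{eq:curves}, the cubes $Q_i(t)$, for $t\in\mathcal T$ and $i\le m$, are distinct, so their bits are independent. Put $k=\lceil500n/m\rceil$.

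For any $k$ points $t$ of $\mathcal T$, the arrays $(v(x_i(t,s))-c_t)_{t,i}$, with $v\in W$ and $c_t\in\R$, form a subspace of $\R^{km}$ of dimension at most $n+k\le km/250$. The positivity sets of a linear space have Vapnik--Chervonenkis dimension at most the dimension of the space. By Sauer's lemma, the number of positivity patterns is therefore at most $(250e)^{km/250}\le e^{km/32}$.

There are at most $2^{jdk}$ choices of the $k$ points and $2^k$ choices of complements. By Hoeffding's inequality, a fixed pattern agrees with the $km$ bits in at least $3km/4$ places with probability at most $e^{-km/8}$. Using \eqref{eq:j0}, we find that the probability that some $v\in W$ reads $(t,s)$ for $k$ points $t\in\mathcal T$ is at most
\[
2^{(jd+1)k}\,e^{km/32}\,e^{-km/8}\le e^{-m/16}.
\]
Let $\omega(\mathcal T,s)$ be the maximum, over $v\in W$, of the fraction of $t\in\mathcal T$ for which $v$ reads $(t,s)$. It is measurable, being determined by the solvability of finitely many systems of linear inequalities with Borel coefficients. Since $k-1<500n/m$,
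\[
\EE\,\omega(\mathcal T,s)\le500n(2h)^d/m+e^{-m/16}\le Cnh^p.
\]

\emph{The exceptional set.} Let $\bar\omega$ be the average of $\omega(\mathcal T,s)$ over all cosets and all $s$. For every $(\phi,v)$, the inequality $|\psi(t)|>4D(t,s)$ holds for at most a fraction $\bar\omega$ of the pairs $(t,s)$. If $|\psi(t)|>6\bar D(t)$, then by Chebyshev's inequality it holds for more than half of the values of $s$. Hence
\[
|\{t:|\psi(t)|>6\bar D(t)\}|\le2\bar\omega.
\]
Both $\psi$ and the residuals $R_i$ are linear in $(\phi,v)$. Apply Lemma \ref{lem:factor} with $U(\phi,v)=\psi$ and $S(\phi,v)(t)=6(R_i(t,s))_{i,s}$, where $\mathcal K$ is the $L_2$ space of the uniform distribution of $(i,s)$. This gives \eqref{eq:level} with $K=12\bar\omega$.
\end{proof}

\subsection{The lower bound}

A function $\phi$ could concentrate its variation on the exceptional sets of Lemma \ref{lem:level}. The random shifts $\tau_{ab}$ prevent this, by making the intersection of $M$ such sets very small at fine levels. The random slope $\theta$ takes care of the very high frequencies of $\phi$.

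\begin{theorem}\label{thm:gap}
Suppose $p\ge2$ and \eqref{eq:amplitude} holds. For every $\rho\in(0,1)$ there is a constant $c>0$ with the following property. For every $J\ge j_0$ and every subspace $V\subseteq L_2(P_X)$ of dimension less than $2^{Jp}$, with probability at least $1-\rho$,
\begin{equation}\label{eq:gap}
\var(g-v)\ge c\,\eta_J^2\,\var(g)\quad\text{for all }g\in L_2(P_X)_{\cG_F}\text{ and }v\in V.
\end{equation}
\end{theorem}

\begin{proof}
Constants in this proof may depend on $\rho$. Put $n=2^{Jp}$, and let $W$ be the span of $V$ and the constant functions. For $\phi\in L_2(\T^d)$ with $\int\phi=0$ and for $v\in W$, put
\[
\cE=\Big(\int_{[0,1]^p}|\phi\circ F-v|^2\,dx\Big)^{1/2}.
\]
By the density bounds for $X$ and $F(X)$, it suffices to show that, with probability at least $1-\rho$,
\begin{equation}\label{eq:goal}
\|\phi\|_2\le C\cE/\eta_J\quad\text{for all such }\phi\text{ and }v.
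\end{equation}
This event is measurable, since it can be tested on countably many pairs $(\phi,v)$ with $\phi$ continuous. We may therefore bound its probability by conditioning on the $\xi_Q$.

\emph{Step 1: shrinking the exceptional sets.} Apply Lemma \ref{lem:level} to the restrictions of $W$, for all $a$, $b$ and $j\ge J$, obtaining $K_{abj}$ and $B_{abj}$. Since $\EE K_{ab,J+k}\le C2^{-kp}$ and $p\ge2$, the sum $\sum_{a,b,k}2^kK_{ab,J+k}$ has expectation at most $C$. So, outside an event of probability $\rho/3$, we have $|B_{ab,J+k}|\le C2^{-k}$ for all $a$, $b$ and $k\ge0$. Fix such a value of the $\xi_Q$.

On $\T^d\times I_{ab}$ we have $F=y+u+\tau_{ab}$. Use \eqref{eq:level} for the function $\phi(\cdot+\tau_{ab})$, and sum over $b$. With $B_{aj}=\bigcap_{b=1}^M(B_{abj}+\tau_{ab})$, this gives
\begin{equation}\label{eq:good}
\int_{B_{aj}^c}|\Delta_{aj}\phi|^2\le C\cE^2\qquad(j\ge J).
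\end{equation}
The shifts are independent and uniform, so the conditional expectation of $|B_{a,J+k}|$ is $\prod_b|B_{ab,J+k}|\le C2^{-kM}$. By Markov's inequality, outside a further event of probability $\rho/3$, we have $|B_{a,J+k}|\le C2^{-k(M-1)}$ for all $a$ and $k$. By the choice of $M$,
\begin{equation}\label{eq:small}
|B_{a,J+k}|^\gamma\le C(2q)^{-k}\qquad(k\ge0).
\end{equation}

\emph{Step 2: removing the exceptional sets.} Define $r\in(1,2)$ by $1/r=1/2+\gamma$. Fix $a$, and let $\zeta_j=\|1_{B_{aj}}\Delta_{aj}\phi\|_r$. By \eqref{eq:amplitude}, $\Delta_{aj}\phi$ is a sum of at most $q$ translates of $\Delta_{a,j+1}\phi$. Split the latter function into its parts on $B_{a,j+1}$ and on $B_{a,j+1}^c$. H\"older's inequality and \eqref{eq:good} then give
\[
\zeta_j\le q\big(\zeta_{j+1}+C|B_{aj}|^\gamma\cE\big).
\]
H\"older's inequality also gives $\zeta_j\le2|B_{aj}|^\gamma\|\phi\|_2$, so $q^k\zeta_{j+k}\to0$ as $k\to\infty$, by \eqref{eq:small}. Iterating the recursion and using \eqref{eq:small} again, we obtain
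\[
\zeta_j\le C\cE\sum_{k\ge0}q^{k+1}(2q)^{-k}\le C\cE.
\]
Together with \eqref{eq:good}, this shows that
\begin{equation}\label{eq:Lr}
\|\Delta_{aj}\phi\|_r\le C\cE\quad\text{for all }a\text{ and all }j\ge J.
\end{equation}

\emph{Step 3: frequencies below $\Lambda=12n/(\rho\ell)$.} For $R\in\{1,2,4,\ldots\}$, let
\[
\mathcal N_{aR}=\{\nu\in\Z^d:R\le|\nu_a|=|\nu|_\infty<2R\}.
\]
Let $j$ be the least integer $j\ge J$ with $\eta_jR\le1/4$. Then $\eta_jR\ge\min\{\eta_JR,1/(4q)\}$. For $\nu\in\mathcal N_{aR}$ we have $|\nu_a|\eta_j\le1/2$, and so
\[
|\widehat{\Delta_{aj}\phi}(\nu)|=2|\sin(\pi\nu_a\eta_j)|\,|\hat\phi(\nu)|\ge4\eta_jR\,|\hat\phi(\nu)|.
\]
The set $\mathcal N_{aR}$ has at most $(4R)^d$ members. H\"older's inequality, the Hausdorff--Young inequality and \eqref{eq:Lr} yield
\[
\Big(\sum_{\nu\in\mathcal N_{aR}}|\hat\phi(\nu)|^2\Big)^{1/2}
\le\frac{(4R)^{d\gamma}}{4\eta_jR}\,\|\Delta_{aj}\phi\|_r
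\le CR^{d\gamma}\Big(1+\frac1{\eta_JR}\Big)\cE.
\]
Let $\phi_<$ be the part of $\phi$ with frequencies $|\nu|_\infty<\Lambda$. Sum the last bound over $a$ and over $R<\Lambda$. Since $\hat\phi(0)=0$, $0<d\gamma<1/p$ and $n^{1/p}=2^J\le1/\eta_J$, we get
\begin{equation}\label{eq:low}
\|\phi_<\|_2\le C(\Lambda^{d\gamma}+1/\eta_J)\,\cE\le C\cE/\eta_J.
\end{equation}

\emph{Step 4: the remaining frequencies.} Work on $\T^d\times I_0$, with the probability measure $dy\,dz/\ell$ and its $L_2$ norm $\|\cdot\|$. There $F=y+z\theta$, and the functions $\exp(2\pi i\nu\cdot F)$ are orthonormal. Let $\Pi$ be the projection onto the closed span of those with $|\nu|_\infty\ge\Lambda$.

Let $v$ be a fixed function with $\|v\|=1$, and let $v_\nu(z)$ be its Fourier coefficients in $y$. The density of $\nu\cdot\theta$ is at most $1/|\nu|_\infty$. By Plancherel's theorem on the line,
\[
\EE\|\Pi v\|^2=\sum_{|\nu|_\infty\ge\Lambda}\EE\Big|\frac1\ell\int_{I_0}v_\nu(z)e^{-2\pi i(\nu\cdot\theta)z}\,dz\Big|^2
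\le\frac1{\ell^2\Lambda}\sum_\nu\int_{I_0}|v_\nu|^2=\frac1{\ell\Lambda}.
\]
Sum this over an orthonormal basis of the restriction of $W$. The squared Hilbert--Schmidt norm of $\Pi$ on that space has expectation at most $n/(\ell\Lambda)=\rho/12$. Hence, outside an event of probability $\rho/3$, we have $\|\Pi v\|\le\|v\|/2$ for all $v\in W$. With $g=\phi\circ F$, it follows that
\[
\|\phi-\phi_<\|_2=\|\Pi g\|\le\tfrac12\|v\|+\|g-v\|\le\tfrac12\|\phi\|_2+\tfrac32\ell^{-1/2}\cE.
\]
Adding this to \eqref{eq:low} and absorbing the term $\frac12\|\phi\|_2$ proves \eqref{eq:goal}.
\end{proof}

\section{The limits of relative universality}\label{sec:limits}

We first translate Theorem \ref{thm:gap} into a bound on the norm of an admissible space, and construct a space that shows the bound cannot be improved. We then treat the cost of $\epsilon$-measurability, exact measurability, and the regression operator.

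\subsection{Two bounds on the norm}

With $\mu_j$ as in \eqref{eq:tail}, put $w_{j_0}=1/\mu_{j_0}$ and $w_j=1/\mu_j-1/\mu_{j-1}\ge0$ for $j>j_0$. For $J\ge j_0$, define
\begin{equation}\label{eq:G}
G_J=\sum_{j=j_0}^Jw_j\eta_j^2=\sum_{j=j_0}^{J-1}\frac{\eta_j^2-\eta_{j+1}^2}{\mu_j}+\frac{\eta_J^2}{\mu_J}.
\end{equation}

\begin{lemma}\label{lem:lower}
Suppose $p\ge2$ and \eqref{eq:amplitude} holds. For every $\rho\in(0,1)$ there is $c>0$ such that, for every admissible $\cH$ and every $J\ge j_0$, with probability at least $1-\rho$,
\[
N_{\cG_F}(\epsilon)\ge cG_J\quad\text{for all }0<\epsilon\le c\eta_J^2.
\]
If $G_J$ is unbounded, then almost surely $\cH_{\cG_F}$ contains only constants.
\end{lemma}

\begin{proof}
Apply Theorem \ref{thm:gap} with $\rho/2$ in place of $\rho$, and call the constant $c_1\le1$. Let $A_j$ be the event \eqref{eq:gap} for the level $j$ and the subspace $V_j$. By Markov's inequality for $\sum_jw_j\eta_j^2(1-1_{A_j})$, the event
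\[
\Omega_J=\Big\{\sum_{j=j_0}^Jw_j\eta_j^2\,1_{A_j}\ge G_J/2\Big\}
\]
has probability at least $1-\rho$.

Let $\epsilon\le c_1\eta_J^2/8$, and let $g\in\cH_{\cG_F}(\epsilon)$ have unit variance. Its conditional expectation $\tilde g$ given $\cG_F$ satisfies $\var(g-\tilde g)<\epsilon$ and $\var(\tilde g)\ge1/2$. On $A_j$, for $j\le J$,
\[
T_j(g)^{1/2}\ge T_j(\tilde g)^{1/2}-\epsilon^{1/2}\ge(c_1/2)^{1/2}\eta_j-(c_1/8)^{1/2}\eta_j=(c_1/8)^{1/2}\eta_j.
\]
For $n\ge2^{j_0p}$, the sum of the $w_j$ with $2^{jp}\le n$ is at most $1/\lambda_n$. So \eqref{eq:bessel} gives $\|g\|_\cH^2\ge\sum_{j\ge j_0}w_jT_j(g)$, which is at least $c_1G_J/16$ on $\Omega_J$. This proves the first assertion.

With probability at least $1-\rho$, infinitely many of the events $\Omega_J$ occur. If the increasing sequence $G_J$ is unbounded, then in that case $N_{\cG_F}(\epsilon)\to\infty$ as $\epsilon\to0$, and $\cH_{\cG_F}$ has no nonconstant member. Since $\rho$ is arbitrary, the second assertion follows.
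\end{proof}

For the opposite direction, let $\lambda_1\ge\lambda_2\ge\cdots$ be any positive sequence tending to $0$. Choose polynomials $e_0=1,e_1,e_2,\ldots$, orthonormal in $L_2(P_X)$, such that for each $k$ the first $k^p$ of them span the polynomials of degree less than $k$ in each variable. Let $\cH^*$ be the space of all $g=\sum_nc_ne_n$ for which
\[
\|g\|_{\cH^*}^2=c_0^2+\sum_{n\ge1}c_n^2/\lambda_n<\infty.
\]
This space is admissible and has spectrum $(\lambda_n)$. For $\alpha>0$, put
\[
a_j=4^{-\alpha j}/\mu_j,\qquad S_\alpha(x)=\sum_{1\le n\le x}\frac1{n^{1+2\alpha/p}\,\lambda_n}.
\]
Grouping the terms between consecutive powers of $2^p$ and using the monotonicity of $\lambda_n$, we find that
\begin{equation}\label{eq:compare}
cS_\alpha(2^{Jp})\le\sum_{j=0}^Ja_j\le CS_\alpha(2^{(J+1)p}),
\end{equation}
where $c$ and $C$ depend only on $\alpha$ and $p$.

\begin{lemma}\label{lem:upper}
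Let $f=\sum_nc_ne_n\in C^\alpha$ be expanded in the polynomial basis, and put $t_j=4^{\alpha j}T_j(f)$. Then $(t_j)$ is bounded, and it is summable if $\alpha$ is an integer. Moreover,
\begin{equation}\label{eq:upper}
\sum_{1\le n<2^{Jp}}c_n^2/\lambda_n\le4^\alpha\sum_{j=0}^{J-1}t_ja_{j+1}.
\end{equation}
\end{lemma}

\begin{proof}
Substituting $x_i=(1+\cos2\pi s_i)/2$ turns $f$ into a function $f^*\in C^\alpha(\T^p)$ that is even in each variable. The partial sums of its Fourier series over cubes of frequencies are polynomials in $x$. The substitution maps Lebesgue measure to a measure whose density is bounded below. Hence
\[
T_j(f)\le C\sum_{|\nu|_\infty\ge2^j}|\widehat{f^*}(\nu)|^2.
\]
By Jackson's theorem the right side is $O(4^{-\alpha j})$. If $\alpha$ is an integer, then $\sum_jt_j\le C\sum_\nu|\nu|_\infty^{2\alpha}|\widehat{f^*}(\nu)|^2$, which is finite by Parseval's identity for the derivatives of order $\alpha$. Finally, the terms with $2^{jp}\le n<2^{(j+1)p}$ contribute at most $T_j(f)/\mu_{j+1}=4^\alpha t_ja_{j+1}$ to the left side of \eqref{eq:upper}.
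\end{proof}

\subsection{The cost of $\epsilon$-measurability}

\begin{theorem}\label{thm:cost}
Suppose $p\ge2$ and $\alpha>1$ is not an integer.
\begin{enumerate}
\item There is a random $C^\alpha$ $\sigma$-field $\cG_F$ of the form \eqref{eq:F} with the following property. For every $\rho\in(0,1)$ there is $c>0$ such that, for every admissible $\cH$ and every $0<\epsilon\le c$,
\[
\PP\big\{N_{\cG_F}(\epsilon)\ge cS_\alpha(c\,\epsilon^{-p/(2\alpha)})\big\}\ge1-\rho.
\]
\item For every spectrum, the space $\cH^*$ has the following property. For every nontrivial $C^\alpha$ $\sigma$-field $\cG$ there is $C$ such that
\[
N_\cG(\epsilon)\le CS_\alpha(C\epsilon^{-p/(2\alpha)})\quad\text{for all }0<\epsilon\le1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
1. Take $\eta_j=2^{-\lceil\alpha j\rceil}$. Then \eqref{eq:amplitude} holds, $\eta_{j+1}\le\eta_j/2$, and $\cG_F$ is a $C^\alpha$ $\sigma$-field. We have $a_j\le4^{\alpha j_0}a_{j_0}$ for $j<j_0$. So \eqref{eq:G} and \eqref{eq:compare} give
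\begin{equation}\label{eq:GS}
G_J\ge\frac34\sum_{j=j_0}^J\frac{\eta_j^2}{\mu_j}\ge\frac3{16}\sum_{j=j_0}^Ja_j\ge cS_\alpha(2^{Jp}).
\end{equation}
Let $c_2$ be the constant of Lemma \ref{lem:lower}. For $\epsilon\le c_2\eta_{j_0}^2$, let $J$ be the largest integer with $\epsilon\le c_2\eta_J^2$. Then $2^{Jp}\ge c\,\epsilon^{-p/(2\alpha)}$, and the assertion follows from that lemma.

2. There is a $\cG$-measurable $f\in C^\alpha$ with mean $0$ and variance $1$. Let $J$ be the least integer with $T_J(f)<\epsilon/2$. By Lemma \ref{lem:upper}, $2^{Jp}\le C\epsilon^{-p/(2\alpha)}$. The truncation $g=\sum_{1\le n<2^{Jp}}c_ne_n$ of $f$ satisfies $\var(g)>1/2$ and $E(\var[g(X)|\cG])\le T_J(f)<\epsilon/2$. Hence $g/\var(g)^{1/2}$ is $\epsilon$-measurable. By \eqref{eq:upper} and \eqref{eq:compare}, its squared norm is at most $CS_\alpha(2^{(J+1)p})$.
\end{proof}

The distribution of $\cG_F$ in part 1 does not depend on $\cH$. For a spectrum $\lambda_n\asymp n^{-2s/p}$, such as that of the Sobolev space $H^s$, both bounds have order
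\[
\epsilon^{\,1-s/\alpha}\quad\text{if }s>\alpha,\qquad\log(1/\epsilon)\quad\text{if }s=\alpha.
\]
For the Gaussian kernel, $\lambda_n\le C\exp(-cn^{1/p})$ \citep{belkin2018}, and the lower bound is at least $\exp(c\,\epsilon^{-1/(2\alpha)})$ for small $\epsilon$.

\subsection{Strong relative universality}

We can now say exactly which spectra allow $\epsilon$ to be set to $0$.

\begin{theorem}\label{thm:criterion}
Suppose $p\ge2$ and $\alpha\ge1$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be positive numbers tending to $0$. Consider the condition
\begin{equation}\label{eq:criterion}
\begin{cases}
\displaystyle\sum_{n\ge1}\frac1{n^{1+2\alpha/p}\,\lambda_n}<\infty,&\text{if $\alpha$ is not an integer},\\[2.5ex]
\displaystyle\inf_{n\ge1}n^{2\alpha/p}\lambda_n>0,&\text{if $\alpha$ is an integer}.
\end{cases}
\end{equation}
\begin{enumerate}
\item If \eqref{eq:criterion} holds, then some admissible space with spectrum $(\lambda_n)$ is strongly relatively universal with respect to every $C^\alpha$ $\sigma$-field.
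\item If \eqref{eq:criterion} fails, then there is a random $C^\alpha$ $\sigma$-field $\cG_F$ of the form \eqref{eq:F} such that, for each admissible $\cH$ with spectrum $(\lambda_n)$, almost surely $\cH_{\cG_F}$ contains only constants.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:compare} and the monotonicity of $\lambda_n$, condition \eqref{eq:criterion} says that $(a_j)$ is summable when $\alpha$ is not an integer, and bounded when $\alpha$ is an integer.

1. In either case, Lemma \ref{lem:upper} shows that $\sum_jt_ja_{j+1}<\infty$ for every $f\in C^\alpha$. Thus $C^\alpha\subseteq\cH^*$, and Proposition \ref{prop:contain} applies.

2. By Lemma \ref{lem:lower}, we only need to choose the $\eta_j$ so that $u$ is of class $C^\alpha$ and $G_J$ is unbounded. For non-integer $\alpha$, take $\eta_j=2^{-\lceil\alpha j\rceil}$ and use \eqref{eq:GS}. For integer $\alpha$, choose $j_1<j_2<\cdots$ with $a_{j_i}\ge8^i$, and put
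\[
\delta_j=\max_{i\ge1}2^{-i-|j-j_i|},\qquad\eta_j=2^{-\alpha j}\delta_j.
\]
Then $\sum_j\delta_j\le3$ and $\eta_j/\eta_{j+1}\in\{2^{\alpha-1},2^\alpha,2^{\alpha+1}\}$. So \eqref{eq:amplitude} holds and $u$ is of class $C^\alpha$. For large $i$, \eqref{eq:G} gives
\[
G_{j_i}\ge\eta_{j_i}^2/\mu_{j_i}=\delta_{j_i}^2a_{j_i}\ge2^i.\qedhere
\]
\end{proof}

The conclusion of part 2 passes to every sub-$\sigma$-field of $\cG_F$. In particular, it holds for the models with $k$ real indices $\cos2\pi F_1,\ldots,\cos2\pi F_k$, for any $1\le k\le p-1$. For reproducing kernels we obtain a threshold that is valid in every dimension.

\begin{corollary}\label{cor:kernel}
Let $p\ge1$ and $\alpha>0$. There is an integrable kernel whose RKHS is strongly relatively universal with respect to every $C^\alpha$ $\sigma$-field if and only if $\alpha>p/2$. Moreover, suppose $\alpha\le p/2$, and let $\cH$ be the RKHS of an integrable kernel that is dense in $L_2(P_X)$ modulo constants. Then there is a nonconstant $f\in C^\alpha$ such that no nonconstant function of the form $\phi\circ f$, with $\phi$ measurable, belongs to $\cH$.
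\end{corollary}

\begin{proof}
If $\alpha>p/2$, take $p/2<s<\alpha$. The Sobolev space $H^s((0,1)^p)$ is an RKHS with a bounded kernel and contains $C^\alpha$, so Proposition \ref{prop:contain} applies.

Strong relative universality with respect to $\sigma(X)$ implies density modulo constants. It therefore remains to prove the last assertion, and it suffices to do so for $\alpha=p/2$. The spectrum is summable and nonincreasing, so $n\lambda_n\to0$. Hence both forms of \eqref{eq:criterion} fail at $\alpha=p/2$. If $p\ge2$, take $f=\cos2\pi F_1$ for a suitable realization of $F$ in Theorem \ref{thm:criterion}.

If $p=1$, let $\Gamma:[0,1]\to[0,1]^2$ be Hilbert's space-filling curve. It is H\"older continuous with exponent $1/2$, and it is an isomorphism of Lebesgue measure spaces modulo null sets. So $\Gamma(X)$ satisfies Assumption \ref{as:density}. The space $\{g:g\circ\Gamma\in\cH\}$, with the transported norm, is admissible for $\Gamma(X)$ and has the same spectrum. Apply Theorem \ref{thm:criterion} to it with $p=2$ and $\alpha=1$, and take $f=\cos(2\pi F\circ\Gamma)\in C^{1/2}$.
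\end{proof}

\subsection{Consequences for the regression operator}

Let $\cH_X$ and $\cH_Y$ be Hilbert spaces of functions of $X$ and of $Y$. Define $\Sigma_{XY}:\cH_Y\to\cH_X$ by $\langle h,\Sigma_{XY}g\rangle_{\cH_X}=\cov[h(X),g(Y)]$. The theory of \citet{lja2025} assumes that the central $\sigma$-field is generated by members of $\cH_X$, that $\ran(\Sigma_{XY})\subseteq\ran(\Sigma_{XX})$, and that the regression operator $R_{XY}=\Sigma_{XX}^\dagger\Sigma_{XY}$ is compact. Here $\Sigma_{XX}^\dagger$ is the Moore--Penrose inverse. We now determine when one kernel can guarantee these three assumptions in the model
\begin{equation}\label{eq:model}
Y=f(X)+Z,\qquad Z\sim N(0,1)\text{ independent of }X.
\end{equation}
The central $\sigma$-field of this model is $\sigma\{f(X)\}$, because this $\sigma$-field is sufficient and $f(X)=E(Y|X)$. It is also complete: if $E[\phi(f(X))|Y]$ is constant, then so is $\phi(f(X))$, since convolution with the normal density is injective on finite signed measures.

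\begin{corollary}\label{cor:regression}
Let $p\ge1$, and let $\cH_Y$ be the RKHS of a Gaussian kernel on $\R$.
\begin{enumerate}
\item Suppose $\alpha\le p/2$, and let $\cH_X$ be the RKHS of an integrable kernel that is dense in $L_2(P_X)$ modulo constants. Then there is a nonconstant $f\in C^\alpha$ such that, in model \eqref{eq:model}, the central class contains only constants and
\[
\Sigma_{XY}\ne0,\qquad\ran(\Sigma_{XY})\cap\ran(\Sigma_{XX})=\{0\}.
\]
\item Suppose $p/2<s<\alpha$ and $\cH_X=H^s((0,1)^p)$. Then the three assumptions above hold in model \eqref{eq:model} for every $f\in C^\alpha$.
\end{enumerate}
\end{corollary}

\begin{proof}
For $g\in\cH_Y$, put $m_g(x)=E[g(Y)|X=x]$. This is $\phi_g(f(x))$, where $\phi_g$ is the convolution of $g$ with the standard normal density.

1. Take $f$ from Corollary \ref{cor:kernel}, so that the central class contains only constants. Both spaces are dense modulo constants and $\cov[f(X),Y]>0$, so $\Sigma_{XY}\ne0$. Suppose $\Sigma_{XY}g=\Sigma_{XX}h$. Then $h-m_g$ is uncorrelated with every member of $\cH_X$, and by density it is constant. Thus $h$ belongs to the central class. It is therefore constant, and $\Sigma_{XX}h=0$.

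2. We have $f\in C^\alpha\subseteq\cH_X$. Each derivative of $\phi_g$ is bounded by a constant times $\sup|g|$, and hence by a constant times $\|g\|_{\cH_Y}$. So $g\mapsto m_g$ is bounded from $\cH_Y$ to $C^\alpha$, and therefore compact into $H^s$. Since $\Sigma_{XY}g=\Sigma_{XX}m_g$, the range inclusion holds, and $R_{XY}g$ is the projection of $m_g$ onto the orthogonal complement of $\ker(\Sigma_{XX})$. Hence $R_{XY}$ is compact.
\end{proof}

The convergence rate of \citet{choi2026} for generalized sliced inverse regression assumes $\lambda_n\asymp n^{-b}$, and it improves as $b$ grows. Theorem \ref{thm:criterion} shows what such decay costs. If $p\ge2$ and $1\le\alpha<bp/2$, then every admissible space with this decay has a trivial central class in model \eqref{eq:model} for some nonconstant $f\in C^\alpha$.

\section{Conclusion}\label{sec:conclusion}

We have determined how far relative universality can be strengthened toward exact measurability for smooth $\sigma$-fields on the cube. Under Assumption \ref{as:density}, the result for kernel methods is as follows.
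\begin{quote}
\emph{One integrable kernel can be strongly relatively universal with respect to all $C^\alpha$ $\sigma$-fields if and only if $\alpha>p/2$. When $\alpha\le p/2$, each such kernel with a dense RKHS has a nontrivial $C^\alpha$ $\sigma$-field for which only the constants in the RKHS are measurable.}
\end{quote}
The argument has three stages. Theorem \ref{thm:gap} shows that passing from a smooth map to all of its measurable transformations does not defeat the usual lower bound for approximation by a subspace. Applying it to the eigenspaces of the covariance operator gives the cost of $\epsilon$-measurability in Theorem \ref{thm:cost}. Letting $\epsilon\to0$ gives the spectral criterion of Theorem \ref{thm:criterion}.

These results do not contradict the unbiasedness theorem of \citet{lja2025}, which assumes that the central $\sigma$-field is generated by members of $\cH_X$. They show that this assumption does not follow from density, and they identify the smoothness at which a kernel chosen in advance can guarantee it. Two cases remain open here. We have not determined the exact spectral criterion for $0<\alpha<1$ or for $p=1$, although Corollary \ref{cor:kernel} covers these cases for reproducing kernels. We have also not determined the exact cost of $\epsilon$-measurability in those cases or for integer $\alpha$.

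\end{document}
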